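# HYDRODYNAMICS AND FLUCTUATIONS FOR THE QUANTUM CALOGERO–SUTHERLAND MODEL WITH POISSON INITIAL CONDITIONS

Claude

*Autonomous unpublished manuscript*

> In imaginary time the Calogero–Sutherland operator generates Dyson's circular Brownian motion. We study its real time evolution, for every $\beta>0$, from a free Bose condensate, in which the particle positions are independent. For the uniform condensate we find the law of the rapidities for each $N$, and their density as $N\to\infty$. We then prove that on the Euler scale, in any smooth external potential, a phase space density operator obeys the one-particle Liouville equation. For smooth compactly supported test functions the error tends to zero in operator norm. This gives the limiting particle and rapidity densities at every Euler time, for any condensate with smooth phase and smooth positive amplitude. For the uniform condensate with no potential, time displaced linear statistics of trigonometric polynomials are jointly Gaussian in the limit, and the limiting variance relaxes to half its Poisson value. Letting $\beta\to\infty$ gives the joint eigenvalue density of a random matrix built from independent points on a circle.

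## 1 Introduction

The Calogero–Sutherland model describes $N$ bosons on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ with Hamiltonian

$$H=-\sum_{j}\partial_j^2+\sum_{i<j}V_{ij},\qquad V_{ij}=\frac{\theta(\theta-1)}{2\sin^2((x_i-x_j)/2)},\qquad \theta=\frac\beta2>0. \tag{1.1}$$

Put $z_j=e^{ix_j}$ and $\Delta=\prod_{i<j}(z_i-z_j)$. We take the self-adjoint realisation with eigenbasis $|\Delta|^\theta P_\kappa^{(2/\beta)}(z)$, where $P_\kappa^{(2/\beta)}$ is the Jack polynomial and $\kappa_1\ge\dots\ge\kappa_N$ are integers. The eigenvalue is $|k|^2=\sum k_j^2$, in terms of the *rapidities*

$$k_j=\kappa_j+\theta(N+1-2j)/2. \tag{1.2}$$

After conjugation by the ground state, $H$ generates Dyson's circular Brownian motion [1]. Forrester and Nagao [2] started that process from independent uniform points. For all $\beta$ they computed the correlation between the initial and evolved densities, and they conjectured that time displaced linear statistics are Gaussian.

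We ask the corresponding questions in real time. The initial state is the condensate

$$\Psi_0=\prod_{j=1}^N\sqrt{\rho_0(x_j)}\,e^{iNS(x_j)}, \tag{1.3}$$

where $\rho_0>0$ is a smooth probability density and $S$ is a smooth real function on $\mathbb T$. The positions are again independent, and the interaction is switched on at time zero. For a smooth real potential $U$ we set

$$\Psi_t=\exp\Big(-it\Big(\frac HN+N\sum_jU(x_j)\Big)\Big)\Psi_0 . \tag{1.4}$$

This is the Euler scale. In units where the density is of order one, lengths and times are both of order $N$, and $\beta$ is fixed.

For $\beta=2$ the particles are equivalent to free fermions, and the uniform condensate was treated by Kormos, Collura and Calabrese [3]. For the Lieb–Liniger gas the stationary state after this quench was found by a saddle point method [4]. For inverse square interactions, a quench of the trap frequency at fixed coupling has been solved [5].

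The Euler scale motion of integrable systems is predicted by generalized hydrodynamics [6]. For Calogero models the prediction is free streaming of the rapidities [7]. Rigorous results of this kind exist for classical systems, such as hard rods [8], the box-ball system [9] and the Toda lattice [10]. We know of no earlier proof for an interacting quantum gas.

Let $b=B(\theta/2,1/2)$, with $B$ the Euler beta function, and define $n(k)$ by

$$n(k)=\frac1{y+\theta},\qquad y^\theta(1+y)^{1-\theta}=b^2k^2,\qquad y\ge0. \tag{1.5}$$

Our main result is that, for every $\beta>0$ and every fixed $t$, the empirical measures of the $x_j$ and of the $k_j/N$ in the state (1.4) converge in probability. The limits are the two marginals of the solution of

$$\partial_tf+2k\,\partial_xf-U'(x)\,\partial_kf=0,\qquad f_0(x,k)=\frac1{2\pi}\,n\Big(\frac{k-S'(x)}{2\pi\rho_0(x)}\Big). \tag{1.6}$$

In Section 2 we expand the uniform condensate in eigenstates and derive (1.5). In Section 3 we prove the transport equation as an operator statement, with no assumption on the state, and deduce (1.6). Section 4 gives the fluctuation formulas and the limit $\beta\to\infty$. The dynamical results concern the Euler scale only. We do not compute time dependent correlations at the interparticle distance, and the conjecture of [2] for the Brownian model is not addressed.

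## 2 Rapidity distribution

### 2.1 Formalism

Call $k$ *admissible* if it has the form (1.2), and let $\psi_k$ be the normalised eigenfunction. Write

$$\Omega=(2\pi)^{-N/2},\qquad c_k=\langle\Omega,\psi_k\rangle,\qquad p_m=\sum_jz_j^m .$$

Thus $|c_k|^2$ is the probability of finding the rapidities $k$ in the uniform condensate $\Omega$.

By the Pieri rules [11, 12], for $m>0$ the function $p_{\pm m}\psi_k$ is a combination of those $\psi_{k'}$ with $k'$ obtained from $k$ by $m$ steps $\pm e_i$. For $m=1$, in the basis $P_\kappa/P_\kappa(1^N)$, the step $\pm e_i$ has coefficient $\prod_{j\ne i}(1\pm\theta/(k_i-k_j))$. Multiply the coefficients of a step and of its reverse. When $k$ and $k+e_i$ are admissible this gives

$$\langle\psi_{k+e_i},p_1\psi_k\rangle=\prod_{j\neq i}\gamma(k_i-k_j)>0,\qquad \gamma(d)=\Big(\frac{(d+\theta)(d+1-\theta)}{d(d+1)}\Big)^{1/2}. \tag{2.1}$$

Note that $\gamma(d)=\gamma(-1-d)$.

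The constant function satisfies two relations. First, $[H,p_m]+m^2p_m=-2im\sum_j\partial_j\circ z_j^m$ is a total derivative, so

$$\langle\Omega,([H,p_m]+m^2p_m)\psi_k\rangle=0. \tag{2.2}$$

For $m=1$ this reads

$$\sum_{i:\,k+e_i\text{ admissible}}(k_i+1)\,c_{k+e_i}\prod_{j\ne i}\gamma(k_i-k_j)=0. \tag{2.3}$$

Second,

$$c_k\ne0\quad\Longrightarrow\quad\sum_jk_j=\sum_jk_j^3=0. \tag{2.4}$$

The first sum vanishes by translation invariance. The second is the eigenvalue of the cubic integral of motion [13]

$$\sum_j(-i\partial_j)^3-\frac{3i}2\sum_{j<l}(\partial_j+\partial_l)V_{jl},$$

which is again a total derivative. For $\theta>3$ there are no boundary terms, so $(\sum k_j^3)\int|\Delta|^\theta P_\kappa\,dx=0$. For fixed $\kappa$ both factors are real analytic in $\theta>0$, which proves (2.4) in general.

### 2.2 Explicit formulas

Call $k$ *paired* if $k_{N+1-j}=-k_j$ for all $j$, and put $M=\lfloor N/2\rfloor$.

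**Theorem 1.** *Let $\theta>0$. Then $c_k=0$ unless $k$ is paired. For paired admissible $k$,*

$$|c_k|^2=N!\prod_{j=1}^M\frac{w(k_j)}{b^2},\qquad w(q)=\frac{\Gamma(q+\frac\theta2)\,\Gamma(q+\frac{1-\theta}2)}{q\,\Gamma(q+\frac{1+\theta}2)\,\Gamma(q+1-\frac\theta2)}. \tag{2.5}$$

Pairing is the mark of an integrable initial state in the sense of [14]. Rains and Vazirani [15] proved vanishing integrals of this type for Macdonald polynomials, with product evaluations. The selection rule, and the existence of a product formula, should be credited to them. We need the further fact that all two-body factors cancel after normalisation, and we give a direct proof.

*Proof.* Suppose $c_q\neq0$. We show that $q$ is paired, by induction on $|q|^2$. If all gaps $q_i-q_{i+1}$ equal $\theta$, then $q$ is the ground state by (2.4). Otherwise some gap is at least $1+\theta$. After a reflection $x\mapsto-x$ we may assume that its upper end satisfies $q_i>1/2$.

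Apply (2.3) to $k=q-e_i$. The step $e_j$ increases $\sum k_l^3$ by $3(k_j+\frac12)^2+\frac14$. By (2.4), only $j=i$ and an index $j$ with $q_j=-q_i$ can contribute. The term $j=i$ is non-zero, so the second index exists, and $q'=q-e_i+e_j$ has $c_{q'}\ne0$. Since $|q'|<|q|$, the configuration $q'$ is paired, and hence so is $q$.

Now let $q$ and $q'$ be paired and admissible, and let them differ only in that $\pm q_i$ is replaced by $\pm(q_i-1)$, with $i\le M$. Relation (2.3) again has two terms. Each of the other rapidities $q_l$ contributes $\gamma(q_i-1-q_l)$ to the first term, and $\gamma(-q_i-q_l)=\gamma(q_i-1+q_l)$ to the second. The $q_l$ are symmetric about zero, so these products cancel. This leaves

$$\frac{c_q}{c_{q'}}=\frac{(q_i-1)\,\gamma(2q_i-2)}{q_i\,\gamma(2q_i-1)}=\Big(\frac{w(q_i)}{w(q_i-1)}\Big)^{1/2}.$$

Such steps join every paired configuration to the ground state.

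It remains to check (2.5) at $\kappa=0$. Dyson's integral [12] says that $|\Delta|^{2s}$ has mean $\Gamma(1+sN)/\Gamma(1+s)^N$. With the duplication formula it gives

$$|c_k|^2\big|_{\kappa=0}=\sqrt\pi\,\frac{\Gamma(1+\theta N/2)}{\Gamma(1/2+\theta N/2)}\Big(\frac2{\theta b}\Big)^N .$$

The right side of (2.5) telescopes to the same value. ∎

As a check, for $\theta=1$ we have $w(q)=q^{-2}$ and $b=\pi$. For $N=3$ the normalisation of (2.5) is then $\sum_{q\ge1}q^{-2}=\pi^2/6$.

### 2.3 The thermodynamic limit

By Theorem 1 the positive rapidities form an ideal gas with fractional exclusion statistics [16]. They interact only through the constraint $k_j-k_{j+1}\in\theta+\mathbb Z_{\ge0}$.

**Theorem 2.** *For every $\theta>0$, the function $n$ in (1.5) is a probability density. In the state $\Omega$, the measure $N^{-1}\sum_j\delta_{k_j/N}$ converges weakly in probability to $n(k)\,dk$.*

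*Proof.* Taking $y$ as the variable gives

$$\int_0^\infty n\,dk=\frac1{2b}\int_0^\infty y^{\theta/2-1}(1+y)^{-(1+\theta)/2}dy=\frac12 .$$

Define $\wp(\mu)>0$ by $e^{\theta\wp}(1-e^{-\wp})=e^\mu$, and put $\mu_0(k)=-2\log(bk)$. Setting $y=1/(e^\wp-1)$ shows that $\wp'(\mu_0(k))=n(k)$. Integration by parts then gives $\int_0^\infty\wp(\mu_0)\,dk=1$.

We have $q^2w(q)\to1$ as $q\to\infty$, and the $i$-th smallest positive rapidity is at least $\theta i/2$. Hence, uniformly in paired $k$, Stirling's formula gives

$$|c_k|^2=e^{-N+o(N)}\prod_{j\le M}e^{\mu_0(k_j/N)} .$$

Let $g$ be real, continuous and compactly supported. The bound (A.1) of the Appendix yields

$$\log\mathbb E\,e^{\epsilon\sum_{j\le M}g(k_j/N)}\le N\int_0^\infty\big(\wp(\mu_0+\epsilon g)-\wp(\mu_0)\big)dk+o(N).$$

The integral is $\epsilon\int_0^\infty gn\,dk+o(\epsilon)$. The exponential Chebyshev inequality, with small $\epsilon$ of either sign, completes the proof. ∎

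At the random matrix couplings,

$$n\big|_{\beta=1}=\frac2{\sqrt{1+4b^4k^4}},\qquad n\big|_{\beta=2}=\frac1{1+\pi^2k^2},\qquad n\big|_{\beta=4}=\frac12\Big(1-\frac{|k|}{\sqrt{1+k^2}}\Big).$$

The case $\beta=2$ agrees with [3]. For all $\beta$ the tail is $(bk)^{-2}$, so the condensate has infinite energy. The next section therefore uses no energy bounds.

## 3 The phase space density

### 3.1 Formalism

Let $\mathcal D$ be the space of functions $|\Delta|^\theta F$, with $F$ a Laurent polynomial which need not be symmetric. Let $K_{ij}$ exchange $z_i$ and $z_j$, and let

$$D_j=z_j\frac\partial{\partial z_j}+\theta\sum_{i\ne j}\frac{z_j}{z_j-z_i}(1-K_{ij})-\frac{\theta(N-1)}2,\qquad Y_j=D_j+\theta\sum_{i<j}K_{ij}$$

act on $F$. We use the following standard facts [12, 17].

- These operators are symmetric, and they preserve the finite dimensional spaces in which all exponents lie in a given interval. Arbitrary functions of them are therefore defined on $\mathcal D$.
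- The Cherednik operators $Y_j$ commute.
- For any function $G$, the operator $Q_G=\sum_jG(Y_j)$ commutes with all permutations and all $D_j$, and $Q_G\psi_k=\sum_jG(k_j)\,\psi_k$.

We extend $H$ to $\mathcal D$ as $\sum Y_j^2$. Directly from the definition,

$$[D_i,z_j]=-\theta z_iK_{ij}\ \ (i\ne j),\qquad z_j^{-1}D_jz_j=D_j+1+\theta\sum_{i\ne j}K_{ij},\qquad [D_j,p_m]=mz_j^m. \tag{3.1}$$

Thus $A\mapsto z_1^{-1}Az_1$ takes $Y_2,\dots,Y_N,Y_1-1$ to the Cherednik operators for the ordering $2,\dots,N,1$. These have the same symmetric functions as the $Y_j$, so

$$[Q_G,z_1]=\big(G(D_1)-G(D_1-1)\big)z_1. \tag{3.2}$$

We also need a known identity (compare [18]). On symmetric functions,

$$1-\theta\sum_j(u-D_j)^{-1}=\prod_j\Big(1-\frac\theta{u-k_j}\Big). \tag{3.3}$$

To see it, use $K_{j,j+1}Y_j=Y_{j+1}K_{j,j+1}-\theta$ and induction on $j$. This shows that $(u-D_j)^{-1}=(u-Y_j)^{-1}\prod_{i<j}(1-\theta(u-Y_i)^{-1})$ on symmetric functions, and the sum telescopes.

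Now restrict to functions symmetric in $x_2,\dots,x_N$, and put

$$Z=z_1,\qquad \Lambda=\frac{D_1-1/2}N,\qquad \Pi=\frac1N\Big(1+\sum_{j>1}K_{1j}\Big).$$

Here $\Pi$ is the orthogonal projection onto symmetric functions. From (3.1) and (3.2), $[H,Z]=2N\Lambda Z$ and

$$C_m:=[\Lambda,Z^m]=\theta\sum_{c=0}^{m-1}Z^{m-c}\,\Pi Z^c+\frac{m(1-\theta)}NZ^m . \tag{3.4}$$

For $m<0$, the symbol $\sum_{c=0}^{m-1}$ always means $-\sum_{c=m}^{-1}$.

Write $z=e^{ix}$. To a function of $(x,k)\in\mathbb T\times\mathbb R$ we attach an operator on symmetric functions by linearity and

$$W(g)=\frac1N\sum_jg(k_j/N),\qquad W(z^mg)=\frac1m\sum_{c=0}^{m-1}\Pi Z^cg(\Lambda)Z^{m-c}\,\Pi\quad(m\ne0), \tag{3.5}$$

where $g=g(k)$. Then $\|W(z^mg)\|\le\|g\|_\infty$ and $W(a)^*=W(\bar a)$. Also $W(z^m)=p_m/N$. So the marginals of $W$ are exactly the empirical measures of the positions and of the rapidities. By (3.2),

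$$[Q_G,p_m]=mN\,W(z^mg)\qquad\text{if}\quad G(y+\tfrac12)-G(y-\tfrac12)=g(y/N). \tag{3.6}$$

Write $A\approx A'$ if $\|A-A'\|\to0$ as $N\to\infty$. For real $\alpha$ and smooth real $v,U$, put

$$h=\alpha k^2+v(x)k+U(x),\qquad \hat h=\frac\alpha NH-\frac i2\sum_j\big(v(x_j)\partial_j+\partial_j\circ v(x_j)\big)+N\sum_jU(x_j).$$

In Sections 3.2 and 3.3 we show that for $a\in C_c^\infty(\mathbb T\times\mathbb R)$,

$$i[\hat h,W(a)]\approx W(\{h,a\}),\qquad \{h,a\}=\partial_kh\,\partial_xa-\partial_xh\,\partial_ka . \tag{3.7}$$

The commutator is defined as a quadratic form on the symmetric part of $\mathcal D$.

### 3.2 The case $h=k^2$

Let $\mathcal F$ be the algebra of functions $g(k)=\int e^{isk}\hat g(ds)$ for which $|\hat g|$ has finite moments of all orders. It contains $C_c^\infty(\mathbb R)$. Put $\|g\|_*=\int(1+|s|)|\hat g|(ds)$. Since $[\Lambda,p_l]=lZ^l/N$, Duhamel's formula gives

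$$\|[p_l,g(\Lambda)]\|\le|l|\,\|g\|_*/N. \tag{3.8}$$

Let $m\geq1$. For $0\le c,d<m$, let $T_{cd}$ be $\Pi Z^m\Pi$ with $g(\Lambda)$ inserted after $c$ factors $Z$, and $\Lambda$ inserted after $d$ factors. Then $[H,W(z^mg)]/2N=m^{-1}\sum_{c,d}T_{cd}$.

Move $\Lambda$ next to $g(\Lambda)$ using (3.4). Up to $O(m\|g\|_\infty/N)$, the difference $T_{cd}-T_{cc}$ equals

$$\theta\sum_{d<e\le c}\Pi Z^e\,\Pi\,Z^{c-e}g(\Lambda)Z^{m-c}\,\Pi-\theta\sum_{c<e\le d}\Pi Z^cg(\Lambda)Z^{e-c}\,\Pi\,Z^{m-e}\,\Pi .$$

The sum of this expression over $c$ and $d$ is

$$\theta\sum_{e=1}^{m-1}e(m-e)\,[W(z^e),W(z^{m-e}g)],$$

which is small by (3.8). Negative $m$ follows by taking adjoints. So for all $m$, on symmetric functions in $\mathcal D$,

$$\Big\|\frac1{2N}[H,W(z^mg)]-m\,W(z^mkg)\Big\|\le\frac{C|m|^3\|g\|_*}N. \tag{3.9}$$

This proves (3.7) for $h=k^2$. Integrating (3.9) in time also gives, for $g\in\mathcal F$,

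$$\big\|e^{itH/N}W(z^mg)e^{-itH/N}-W(z^me^{2imtk}g)\big\|\le Cm^4(1+|t|)^2\|g\|_*/N. \tag{3.10}$$

### 3.3 The cases $h=U(x)$ and $h=v(x)k$

Here we use the fact that $\Pi$ behaves for large $N$ like a projection of rank one. The argument adapts the trace calculus of Helton and Howe [19] for operators with trace class commutator.

For non-real $u$ put $r(k)=(u-k)^{-1}$ and $R=r(\Lambda)$. Work in the $C^*$-algebra of bounded sequences of operators, indexed by $N$, modulo $\approx$. Let $\mathcal A$ be the $*$-algebra generated by $Z$, $\Pi$ and all the $R$. Let $\mathcal I$ be its ideal of finite sums $\sum A_i\Pi B_i$.

**Lemma 1.** *The algebra $\Pi\mathcal A\Pi$ is commutative. The formula*

$$\operatorname{tr}\sum_iA_i\Pi B_i=\sum_i\Pi B_iA_i\Pi$$

*defines a linear map on $\mathcal I$, and $\operatorname{tr}(AX)=\operatorname{tr}(XA)$ for $A\in\mathcal A$ and $X\in\mathcal I$.*

*Proof.* Let $A$ and $A'$ be words in $Z^{\pm1}$ and resolvents. On symmetric functions $\Pi A\Pi=N^{-1}\sum_jA^{(j)}$, where $A^{(j)}$ is the same word in $z_j$ and $D_j$. It suffices to show that $[A^{(i)},A'^{(j)}]=O(1/N)$ for $i\ne j$, and we may do so letter by letter.

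For a resolvent and $z_j^{\pm1}$ this follows from (3.1). For two resolvents, note that $D_i$ commutes with $D_j+\theta K_{ij}$, because $[Y_1,Y_2]=0$. Adding $\theta K_{ij}/N$ changes a resolvent by $O(1/N)$. This proves commutativity.

Now suppose $\sum A_i\Pi B_i=0$. The matrix with entries $\Pi B_iA_j\Pi$ then has square zero. Its entries lie in a commutative $C^*$-algebra, and each character maps it to a nilpotent scalar matrix. Its trace therefore vanishes, so $\operatorname{tr}$ is well defined. Cyclicity is immediate. ∎

By (3.4) and (3.5), for $g=r$ or $r^2$,

$$\operatorname{tr}(C_m\,g(\Lambda))=\theta m\,W(z^mg). \tag{3.11}$$

**Lemma 2.** *For all integers $m$ and $l$, $\operatorname{tr}([R,Z^m]Z^l)=\theta m\,W(z^{m+l}r^2)$.*

*Proof.* By the Leibniz rule and cyclicity, the left side is $m\,t_{m+l}$, where $t_j=\operatorname{tr}([R,Z]Z^{j-1})$. For $j\ne0$,

$$j\,t_j=\operatorname{tr}[R,Z^j]=\operatorname{tr}(RC_jR)=\theta j\,W(z^jr^2).$$

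For $j=0$ put $R'=Z^{-1}RZ$. By (3.4), $R'-R=\theta R'\Pi R$ in $\mathcal A$. Hence $t_0=\theta\Pi RR'\Pi$ and $R'E(u)=R\Pi$, where, by (3.3),

$$E(u):=\Pi-\theta\Pi R\Pi=\prod_j\Big(1-\frac\theta N\,r\Big(\frac{k_j-1/2}N\Big)\Big). \tag{3.12}$$

Therefore $t_0E=\theta\Pi R^2\Pi=\partial_uE$. The product has a bounded inverse for large $N$, and its logarithmic derivative is $\theta W(r^2)+O(1/N)$. ∎

Let $J_l$ be the operator $\hat h$ for $h=z^lk$, so that $J_l=[H,p_l]/2l$ for $l\ne0$. We claim that

$$N[W(z^mg),p_l]\approx l\,W(z^{m+l}g'),\qquad [J_l,W(z^mg)]\approx W\big(z^{m+l}(mg-lkg')\big). \tag{3.13}$$

Both are exact for $l=0$. First take $m,l\ne0$ and $g=r$.

Since $N[R,p_l]=lRZ^lR$, we have

$$\theta mN[W(z^mr),p_l]=l\operatorname{tr}(C_mRZ^lR)=l\operatorname{tr}([R,Z^m]Z^l).$$

Lemma 2 gives the first claim.

For the second, put $\delta=[J_l,\cdot\,]$. The Jacobi identity gives

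$$\delta\Pi=0,\qquad\delta Z=Z^{l+1},\qquad X:=\delta\Lambda=-\sum_{c=0}^{l-1}Z^c\Lambda Z^{l-c}.$$

Thus $\delta R=RXR$ and $\delta C_m=[X,Z^m]+mC_{m+l}$. By (3.4), $\delta C_m$ lies in $\mathcal I$, and $XR$ lies in $-lZ^l(uR-1)+\mathcal I$. Apply $\delta$ to (3.5) at finite $N$, and then pass to the quotient:

$$\begin{aligned}\theta m\,\delta W(z^mr)&=\operatorname{tr}(\delta C_m\,R)+\operatorname{tr}(XR\,C_mR)\\&=m\operatorname{tr}(C_{m+l}R)+\operatorname{tr}[XR,Z^m]\\&=\theta m\,W\big(z^{m+l}((m+l)r-lur^2)\big).\end{aligned}$$

The last step uses (3.11) and both lemmas. Since $ur^2=r+kr'$, this is the second claim.

The formulas for the commutators show that, uniformly in $N$, each term of (3.13) with $g=r$ has norm at most

$$C(1+|m|+|l|)^2(1+|u|)(1+|\operatorname{Im}u|^{-2}).$$

By the Helffer–Sjöstrand formula, any $g\in C_c^\infty(\mathbb R)$ equals $\int(u-k)^{-1}\omega(u)\,d^2u$, where $\omega$ has compact support and $|\omega(u)|\le C\|g\|_{C^3}|\operatorname{Im}u|^2$. Dominated convergence extends (3.13) to such $g$.

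For $m=0$, (3.6) gives $N[W(g),p_l]=lW(z^lg_N)$, where $g_N(k)=N\big(g(k+\frac1{2N})-g(k-\frac1{2N})\big)$. This is the first claim. It also gives $[J_l,W(g)]=-[H,W(z^lg_N)]/2N$, so the second follows from (3.9).

All these bounds are polynomial in $m$ and $l$. We may therefore sum the Fourier series of $a$, $v$ and $U$, and (3.7) follows. When $a$ is supported in a fixed compact set, the error in (3.7) is bounded uniformly in $N$ in terms of finitely many derivatives of $a$, $v$ and $U$.

### 3.4 The transport equation

For an orientation preserving diffeomorphism $\chi$ of $\mathbb T$, define a unitary operator by

$$(T_\chi\psi)(\chi(x_1),\dots,\chi(x_N))=\psi(x)\prod_j\chi'(x_j)^{-1/2}.$$

**Theorem 3.** *Let $\theta>0$ and $a\in C_c^\infty(\mathbb T\times\mathbb R)$. Then*

$$\lim_{N\to\infty}\|T^*W(a)T-W(a\circ\Phi)\|=0$$

*in each of the following cases.*

1. *$T=e^{-it\hat h}$ with $t$ fixed and $h=\alpha k^2+U(x)$, $U$ smooth, and $\Phi$ is the time $t$ flow of $\dot x=2\alpha k$, $\dot k=-U'(x)$.*
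2. *$T=T_\chi$ and $\Phi(x,k)=(\chi(x),k/\chi'(x))$.*

*Proof.* In both cases $T$ is the end point of a path with $T_0=1$ and $i\partial_sT_s=\hat h_sT_s$. In the second case, take a smooth isotopy $\chi_s$ from the identity to $\chi$, and $h_s=v_s(x)k$ with $\partial_s\chi_s=v_s\circ\chi_s$.

The form bound (3.7) extends from $\mathcal D$ to a domain preserved by $T_s$. In the first case this is the domain of $H$, for which the symmetric part of $\mathcal D$ is a core. In the second it is $|\Delta|^\theta$ times the smooth symmetric functions, by approximation in $C^1$.

Let $\Phi_s$ be the flow of $h_s$, and put $a_s=a\circ\Phi\circ\Phi_s^{-1}$. These functions are supported in a fixed compact set, and $\partial_sa_s=-\{h_s,a_s\}$. The weak derivative of $T_s^*W(a_s)T_s$ is therefore the error in (3.7), conjugated by $T_s$. Integrate in $s$ and use dominated convergence. ∎

Let $f$ be a probability measure on $\mathbb T\times\mathbb R$. Say that a sequence of normalised symmetric states $\Psi$ *has profile $f$* if $\|(W(a)-\int a\,df)\Psi\|\to0$ for all $a\in C_c^\infty$. By Theorem 3, $T\Psi$ then has profile $\Phi_*f$.

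**Lemma 3.** *If $\Psi$ has profile $f$, the empirical measures of the $x_j$ and of the $k_j/N$ converge weakly in probability to the marginals of $f$.*

*Proof.* For the rapidities this is immediate from (3.5). Call the limit $\nu$. By (3.12),

$$\theta\langle\Psi,R\Psi\rangle\to1-\exp\Big(-\theta\int r\,d\nu\Big).$$

Taking $u=iy$ gives $\lim_{y\to\infty}\lim_N\langle\Psi,y^2(y^2+\Lambda^2)^{-1}\Psi\rangle=1$. So the spectral measures of $\Lambda$ are tight.

Let $\eta\in C_c^\infty$ take values in $[0,1]$ and equal $1$ on $[-A,A]$. Since $[\Lambda,Z^c]$ is bounded uniformly in $N$,

$$\|(1-\eta(\Lambda))Z^c\Psi\|\le(A'+C|c|)/A+\|\mathbf 1_{|\Lambda|>A'}\Psi\| .$$

Let $N$, then $A$, then $A'$ tend to infinity. This shows that $W(z^m\eta)\Psi$ approximates $W(z^m)\Psi=p_m\Psi/N$, which proves the claim for the positions. ∎

### 3.5 General condensates

We now find the profile of $\Omega$. Fix $m\ne0$. If $g$ is even and bounded, $G$ in (3.6) can be taken odd. Then $Q_G\Omega=0$ by Theorem 1, so

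$$W(z^mg)\Omega=N^{-1}g^\sharp\,p_m\Omega,\qquad g^\sharp:=Q_G/m. \tag{3.14}$$

Every $\psi_k$ occurring in $p_m\Omega$ is $|m|$ steps from a paired configuration. On it, $g^\sharp$ is the average of $g$ at $|m|$ points which do not depend on $g$. Since $\|p_m\Omega\|^2=N$, the vector (3.14) has norm at most $\|g\|_\infty/\sqrt N$.

If $g\in\mathcal F$ is odd, then $g=kg_1$ with $g_1\in\mathcal F$ even. By (2.2), $[H,p_m]\Omega=m^2p_m\Omega$ coefficient by coefficient, each coefficient being a finite sum. Multiplying by $g_1^\sharp$ gives $[H,W(z^mg_1)]\Omega=m^2W(z^mg_1)\Omega$. So by (3.9),

$$W(z^mg)\Omega=O(1/N)\qquad(g\in\mathcal F\text{ odd}). \tag{3.15}$$

Together with Theorem 2, these bounds show that $\Omega$ has profile $n(k)\,dx\,dk/2\pi$.

Choose $\chi$ to carry the uniform measure to $\rho_0\,dx$. Then $\Psi_0=e^{iN\sum S(x_j)}T_\chi\Omega$. Apply Theorem 3 three times: to $T_\chi$, to $h=-S$ for unit time, and to $h=k^2+U$. With Lemma 3 we obtain the main result.

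**Theorem 4.** *Let $\beta>0$, let $S$ and $U$ be smooth real functions on $\mathbb T$, and let $\rho_0>0$ be a smooth probability density. Let $f_t$ solve (1.6). For each fixed real $t$, the state (1.4) has profile $f_t\,dx\,dk$. In particular, weakly in probability in this state,*

$$\frac1N\sum_j\delta_{x_j}\to\Big(\int f_t\,dk\Big)dx,\qquad \frac1N\sum_j\delta_{k_j/N}\to\Big(\int f_t\,dx\Big)dk .$$

## 4 Discussion

### 4.1 Fluctuation formulas

We turn to the real time counterpart of the fluctuation problem of [2]. Write $\langle A\rangle=\langle\Omega,A\Omega\rangle$ and $p_m(t)=e^{itH/N}p_me^{-itH/N}$. With $y$ as in (1.5), put

$$\sigma(k)=-k\,n'(k)=\frac{2y(1+y)}{(y+\theta)^3},$$

which is a probability density.

**Theorem 5.** *Let $\beta>0$. For $1\le j\le d$, let $\phi_j=\sum_{m\ne0}\phi_{j,m}z^m$ be real trigonometric polynomials, let $t_j$ be fixed, and put $A_j=N^{-1/2}\sum_m\phi_{j,m}p_m(t_j)$. Then as $N\to\infty$,*

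$$\langle A_jA_l\rangle\to\Sigma_{jl}:=\sum_{m}\overline{\phi_{j,m}}\,\phi_{l,m}\int\cos(2mt_jk)\cos(2mt_lk)\,\sigma(k)\,dk, \tag{4.1}$$

$$\langle e^{iA_1}\cdots e^{iA_d}\rangle\to\exp\Big(-\frac12\sum_{j,l}\Sigma_{jl}\Big). \tag{4.2}$$

*Proof.* For a finite sum $a=\sum_{m\ne0}z^mg_m$ with $g_m\in\mathcal F$, put $\xi(a)=\sqrt N\,W(a)$. By (3.10), $A_j=\xi(\phi_j(x+2t_jk))+O(N^{-1/2})$, and

$$W(z^mg)=\frac1N\int p_m(s/2m)\,\hat g(ds)+O(1/N). \tag{4.3}$$

*Three estimates.* First, $[p_m(t),W(z^lg)]=O((1+|t|)/N)$. For $l\neq0$ this follows from (3.8), because the evolution replaces $Z$ by $e^{2it\Lambda}Z$. For $l=0$ it follows from (3.6). By (4.3), for real $a$ the operator $e^{i\xi(a)}$ then commutes up to $o(1)$ with each $\xi(a')$ and each $W(z^lg)$. In particular $e^{i\xi(a)}e^{i\xi(a')}\approx e^{i\xi(a+a')}$ for real $a$ and $a'$.

Second, for $g,g_1\in\mathcal F$ and $G$ as in (3.6),

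$$[Q_G,W(z^mg_1)]=m\,W(z^mgg_1)+O(1/N). \tag{4.4}$$

We may take $g$ real. Suppose an operator $A$ only connects configurations $|m|$ steps apart. Then the matrix elements of $e^{isQ_G}Ae^{-isQ_G}$ have frequencies at most $|m|\|g\|_\infty$. Bernstein's inequality gives $\|[Q_G,A]\|\le|m|\|g\|_\infty\|A\|$. Apply this to the error term in (4.3) for $g_1$, and apply (3.6) and (3.10) to the main term. This proves (4.4).

Third, $J_m\Omega=\frac m2p_m\Omega$. Differentiating $\langle T_s^*FT_s\rangle$ along the flows of the vector fields $\cos mx$ and $\sin mx$ gives

$$\langle[J_m,F]\rangle=-\frac m2\langle p_mF+Fp_m\rangle. \tag{4.5}$$

Here $F$ may be any product of operators $W(a)$ with $a\in C_c^\infty$, and of their exponentials.

*Covariance.* On even functions consider

$$g\mapsto\langle W(z^{-m}g)p_m\rangle=N^{-1}\langle p_m\Omega,g^\sharp p_m\Omega\rangle .$$

This functional is positive and has mass one. For $g\in C_c^\infty$, (4.5), (3.13) and Theorem 2 show that it tends to $\int(kg)'n\,dk=\int g\sigma\,dk$. Since $\int\sigma\,dk=1$, the same holds for all bounded continuous even $g$.

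By (4.4), $g^\sharp g_1^\sharp p_m\Omega=(gg_1)^\sharp p_m\Omega+O(1)$ for even $g,g_1\in\mathcal F$. Odd parts are negligible by (3.15), and different $m$ give orthogonal vectors. Hence

$$\|\xi(a)\Omega\|^2\to\Sigma(a):=\sum_m\int|g_m^{\rm even}|^2\sigma\,dk .$$

Polarisation gives (4.1).

*Gaussian limit.* We must show that $\langle e^{i\xi(a)}\rangle\to e^{-\Sigma(a)/2}$ for real $a$. By the first estimate and the bound $\|(e^{i\xi(a')}-1)\Omega\|\le\|\xi(a')\Omega\|$, we may assume that every $g_m$ is even and lies in $C_c^\infty$.

Put $F=e^{i\lambda\xi(a)}$. Fix $m$, and let the odd function $G$ correspond to $g_m$. By (4.4) and the first estimate,

$$[Q_G,F]\approx i\lambda F\zeta,\qquad \zeta=\xi\Big(\sum_llz^lg_lg_m\Big).$$

Commutators with $Q_G$ have zero expectation, so $\lambda\langle F\zeta\rangle\to0$. For the same reason, and then by (4.5),

$$\langle F\xi(z^mg_m)\rangle=-\frac{\langle[Q_G,F]\,p_m\rangle}{m\sqrt N}=\frac{i\lambda}{m^2\sqrt N}\langle[J_m,F\zeta]\rangle+o(1).$$

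The last step uses $\|p_m\Omega\|=\sqrt N$ and $[p_m,F\zeta]=O(1)$.

By (3.13), $N^{-1/2}[J_m,F]\approx i\lambda W(a')F$ and $N^{-1/2}[J_m,\zeta]\approx W(a'')$ for certain $a',a''\in C_c^\infty$. The zeroth Fourier coefficient of $a''$ is $m^2(k|g_m|^2)'$. Since $\Omega$ has a profile and $\|\zeta\Omega\|=O(1)$, both operators $W$ may be replaced by their limiting values. The first then contributes a constant times $\lambda\langle F\zeta\rangle$, which tends to zero. Therefore

$$\langle F\xi(z^mg_m)\rangle=i\lambda\langle F\rangle\int|g_m|^2\sigma\,dk+o(1).$$

Summing over $m$ gives $\partial_\lambda\langle F\rangle=-\lambda\Sigma(a)\langle F\rangle+o(1)$, uniformly for bounded $\lambda$. This proves (4.2). ∎

By the Riemann–Lebesgue lemma, $\Sigma_{jj}\to\frac12\sum_m|\phi_{j,m}|^2$ as $t_j\to\infty$. So for every $\beta>0$ the limiting variance relaxes to half its Poisson value.

For $\beta=2$ and times $0$ and $t$, the integral in (4.1) equals $(1-2|mt|/\pi)e^{-2|mt|/\pi}$. This changes sign, unlike the pure exponential found in [2] for the Brownian model.

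### 4.2 The limit $\beta\to\infty$

Theorem 1 also solves a random matrix ensemble whose only randomness is in the positions. Related ensembles of Lax matrices, with random momenta on the diagonal, were introduced in [20].

**Corollary.** *Let $x_1,\dots,x_N$ be independent and uniform on $[0,2\pi)$. Let $L_{jj}=0$, and $L_{jl}=i/(2\sin\frac{x_j-x_l}2)$ for $j\ne l$. The positive eigenvalues $\lambda_1>\dots>\lambda_M$ of $L$ have joint density*

$$N!\prod_{j=1}^M\frac1{2\pi\lambda_j\sqrt{\lambda_j^2-1/4}} \tag{4.6}$$

*on the set where $\lambda_j-\lambda_{j+1}\ge1$ for $j<M$, with $\lambda_M\ge1/2$ for even $N$ and $\lambda_M\ge1$ for odd $N$.*

*Proof.* Fix $N$. On smooth wave functions supported away from collisions, $D_1$ acts as $-i\partial_1-\theta\sum_{l>1}z_1(z_1-z_l)^{-1}K_{1l}$. Identify $\psi$ with the vector $(\psi,K_{12}\psi,\dots,K_{1N}\psi)$. As $\theta\to\infty$, $D_1/\theta$ then converges in the strong resolvent sense to multiplication by the matrix $L'$ with zero diagonal and entries $-z_j/(z_j-z_l)$.

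The matrix $L'$ is unitarily equivalent to $L$, and $L'+\mathbf 1\mathbf 1^T$ is unitarily equivalent to $L'+1$. So by (3.3), strongly,

$$\prod_j\Big(1-\frac1{u-k_j/\theta}\Big)\to1-\mathbf 1^T(u-L')^{-1}\mathbf 1=\frac{\det(u-1-L)}{\det(u-L)} .$$

As $u$ varies, these products separate the points of $(\mathbb R\cup\{\infty\})^N/S_N$. By the Stone–Weierstrass theorem, the law of $k/\theta$ in the state $\Omega$ tends to the law of the spectrum of $L$.

On the other hand, Stirling's formula gives

$$\frac{\theta\,w(\theta\lambda)}{b^2}\to\frac1{2\pi\lambda\sqrt{\lambda^2-1/4}},$$

and for $\theta\geq1$ the left side is bounded by a constant times the right side. Dominated convergence in (2.5) gives (4.6). ∎

For $N=2$ we have $\lambda_1=1/(2|\sin\frac{x_1-x_2}2|)$, and (4.6) can be checked directly.

## Appendix

Let $\mu=\mu_0+g$, with $g$ real, bounded and continuous. We prove that

$$\sum_{k\text{ paired}}\ \prod_{j\le M}e^{\mu(k_j/N)}\le\exp\Big(N\int_0^\infty\wp(\mu(k))\,dk+o(N)\Big). \tag{A.1}$$

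Divide $(0,\infty)$ into $(0,\epsilon]$, finitely many intervals covering $(\epsilon,A]$, and $(A,\infty)$. Fix the number of points $k_j/N$ in each piece. There are polynomially many choices, and for each choice the sum is at most the product of the sums over the pieces.

If a piece contains $d$ rapidities, they have the form $q+\theta(i-1)+s_1+\dots+s_i$ for $1\le i\le d$. Here $q$ is the first available value in the piece, and the $s_i\ge0$ are integers.

Consider a middle piece of length $\ell$, on which $\mu$ has supremum $\bar\mu$. Then $\sum_i(\theta+s_i)\le N\ell+\theta$. By the definition of $\wp$,

$$\sum_{s\ge0}e^{\bar\mu-\wp(\bar\mu)(\theta+s)}=1 .$$

The piece therefore contributes at most $e^{\wp(\bar\mu)(N\ell+\theta)}$.

In the first piece the $i$-th rapidity is at least $\theta i/2$, so $d\le2\epsilon N/\theta$. There are at most $2^{d+\epsilon N}$ configurations, each of weight at most $(CN)^{2d}/d!^2$. For small $\epsilon$ the contribution is at most $e^{C'N\epsilon\log(1/\epsilon)}$.

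For large $A$ the last piece contributes at most

$$\prod_{s\ge0}\Big(1-\frac{CN^2}{(AN+s)^2}\Big)^{-1}\le e^{C'N/A}.$$

Let $N\to\infty$, refine the partition, and then let $\epsilon\to0$ and $A\to\infty$. This gives (A.1).

## References

[1] F.J. Dyson, J. Math. Phys. 3 (1962) 1191.

[2] P.J. Forrester and T. Nagao, *Correlations for the circular Dyson Brownian motion model with Poisson initial conditions*, arXiv:cond-mat/9805330.

[3] M. Kormos, M. Collura and P. Calabrese, Phys. Rev. A 89 (2014) 013609.

[4] J. De Nardis, B. Wouters, M. Brockmann and J.-S. Caux, Phys. Rev. A 89 (2014) 033601.

[5] M.A. Rajabpour and S. Sotiriadis, *Quantum quench of the trap frequency in the harmonic Calogero model*, arXiv:1307.7697.

[6] O.A. Castro-Alvaredo, B. Doyon and T. Yoshimura, Phys. Rev. X 6 (2016) 041065; B. Bertini, M. Collura, J. De Nardis and M. Fagotti, Phys. Rev. Lett. 117 (2016) 207201.

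[7] V.B. Bulchandani, M. Kulkarni, J.E. Moore and X. Cao, J. Phys. A 54 (2021) 474001.

[8] C. Boldrighini, R.L. Dobrushin and Yu.M. Sukhov, J. Stat. Phys. 31 (1983) 577.

[9] D.A. Croydon and M. Sasada, Commun. Math. Phys. 383 (2021) 427.

[10] A. Aggarwal, *Effective velocities in the Toda lattice*, preprint (2025).

[11] I.G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995), Ch. VI.

[12] P.J. Forrester, *Log-Gases and Random Matrices* (Princeton, 2010).

[13] M.A. Olshanetsky and A.M. Perelomov, Phys. Rep. 94 (1983) 313.

[14] L. Piroli, B. Pozsgay and E. Vernier, Nucl. Phys. B 925 (2017) 362.

[15] E.M. Rains and M. Vazirani, Transform. Groups 12 (2007) 725.

[16] B. Sutherland, J. Math. Phys. 12 (1971) 251; Y.-S. Wu, Phys. Rev. Lett. 73 (1994) 922.

[17] A.P. Polychronakos, Phys. Rev. Lett. 69 (1992) 703; D. Bernard, M. Gaudin, F.D.M. Haldane and V. Pasquier, J. Phys. A 26 (1993) 5219; E.M. Opdam, Acta Math. 175 (1995) 75.

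[18] M. Nazarov and E. Sklyanin, SIGMA 9 (2013) 078.

[19] J.W. Helton and R.E. Howe, in Lecture Notes in Mathematics 345 (Springer, 1973) 141.

[20] E. Bogomolny, O. Giraud and C. Schmit, Phys. Rev. Lett. 103 (2009) 054103.
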